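\documentclass[journal,draftcls,onecolumn,12pt,twoside]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,bm,bbm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cls}[1]{\langle #1 \rangle}
\newcommand{\all}{\mathrm{all}}
\newcommand{\cK}{\mathcal{K}}

\allowdisplaybreaks

\begin{document}

\title{Exact Analysis of the Multi-Source Age of Information on a Store-and-Forward FCFS Path with Equal Bottlenecks at Both Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several sensors send status packets to their monitors over a common path of $N$ first-come first-served (FCFS) links with infinite buffers. A packet keeps its length along the path, so its successive service times are completely dependent. For $N=1$ and Poisson sources, Inoue and Takine found the Laplace-Stieltjes transform (LST) of the stationary age of information (AoI). We extend their theorem to every $N$, assuming that the first and last links have the same rate, that no link between them is slower, and that the total load is below one. Paths of identical links are included. For independent Poisson sources with general, source-dependent length distributions, the LST is an explicit integral built from two scalar roots. The mean AoI has a similar form when the lengths have finite second moments. The path enters these formulas through a single number. We deduce them from a matrix formula for the joint LST of the AoIs on such a path, which holds when the sources form a finite-state marked Markovian arrival process.
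\end{abstract}

\section{Introduction}

Suppose that $K$ sensors observe time-varying information sources and report to remote monitors through a packet network. Their packets share a path of store-and-forward links and may have to wait at each link. The transmission time of a packet is its length divided by the link rate. A long packet is therefore slow on every link, and shorter packets collect behind it as it moves along the path.

The freshness of the information at monitor $k$ ($k=0,1,\ldots,K-1$) is measured by the age of information (AoI) \cite{Kaul12,Yates21},
\[
A_t^{\cls{k}} = t-\eta_t^{\cls{k}},
\]
where $\eta_t^{\cls{k}}$ is the time stamp of the newest packet that this monitor has received by time $t$. Its stationary distribution depends on the joint behavior of inter-generation times and delays \cite{Inoue19}, so the delay distribution alone does not determine it.

Much is known for a single first-come first-served (FCFS) link. The multi-source M/M/1 queue was studied in \cite{Yates19,Moltafet20}. Inoue and Takine \cite{IT24} solved the multi-source M/GI/1 queue, obtaining the Laplace-Stieltjes transform (LST) and the mean of the AoI. Inoue and Mandjes \cite{IM24} then allowed the tagged source to be a renewal process, with the other sources still Poisson. Markovian arrivals with exponential service were considered in \cite{Kumar24}. The joint distribution of several AoIs was obtained by Jiang and Miyoshi \cite{JM20} for a bufferless preemptive server.

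Multi-hop studies, such as \cite{Bedewy,YatesNet,Koukoutsidis,Chiariotti}, usually draw a new independent service time at each hop, most often an exponential one. This removes the effect described above. Tandem queues in which a customer keeps its service time have their own classical theory, due to Boxma \cite{Boxma79} for two identical nodes and to Calo \cite{Calo81} and Vinogradov \cite{Vinogradov86} for longer lines. That theory concerns waiting times, sojourn times and workloads. We know of no exact AoI distribution for such a path with general packet lengths, even for one source and two links.

In this paper we extend the theorem of \cite{IT24} from one link to any number $N$ of links. We assume that all packets traverse the whole path, that the two end links have the same rate, that no interior link is slower, and that the total load is below one. Under these assumptions, Theorem \ref{thm:map} gives the joint LST of the AoIs when the sources form a finite-state marked Markovian arrival process (MAP). For independent Poisson sources, Theorem \ref{thm:poisson} gives the LST of each AoI in explicit scalar form, and Corollary \ref{cor:mean} gives the mean when the lengths have finite second moments. The results of \cite{IT24} are the case $N=1$. The model of \cite{IM24} is also a special case if its inter-generation times are of phase type. Other renewal sources, which \cite{IM24} allows for one link, are not covered here.

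The analysis rests on two observations. First, all links after the first can be summarized by one variable, which rises when a long packet arrives and falls only while the first link is idle. Second, the dependence between inter-generation times and delays can be stored in the phase of the arrival process. Together they reduce the problem to one stationary distribution, which we find explicitly.

Section \ref{sec:model} defines the model, Section \ref{sec:analysis} derives the AoI formulas, and Section \ref{sec:conclusion} contains closing remarks. The appendix treats the mean AoI.

\section{Model}\label{sec:model}

We write $f_Y^*(s)=\E[e^{-sY}]$ for the LST of a non-negative random variable $Y$, and $\E[Y;\mathcal{E}]$ for the expectation of $Y$ on an event $\mathcal{E}$. Vectors and matrices are in bold type, $\bm{I}$ is an identity matrix, $\bm{1}$ is a column vector of ones, and $\otimes$ is the Kronecker product. Inequalities between matrices are entrywise.

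Packets are generated by a marked MAP \cite{He01} with phase $J_t\in\{1,\ldots,m\}$. It is specified by an $m\times m$ matrix $\bm{C}$ and non-negative matrix measures $\bm{B}^{\cls{k}}(\dd x)$ on $[0,\infty)$. For $a\ne b$, the entry $[\bm{C}]_{ab}$ is the rate of moving from phase $a$ to phase $b$ without a packet. For all $a$ and $b$, the entry $[\bm{B}^{\cls{k}}(\dd x)]_{ab}$ is the rate of moving from $a$ to $b$ while source $k$ generates a packet with length in $\dd x$. Put $\bm{B}=\sum_k\bm{B}^{\cls{k}}$. We assume that $\bm{C}+\bm{B}([0,\infty))$ is an irreducible generator, and that its stationary vector $\bm{\pi}$ satisfies
\begin{equation}
\lambda^{\cls{k}}:=\bm{\pi}\bm{B}^{\cls{k}}([0,\infty))\bm{1}>0 \ \text{ for all } k,
\qquad
\rho^{\all}:=\bm{\pi}\int x\,\bm{B}(\dd x)\bm{1}<1.
\label{eq:stable}
\end{equation}
Let $\lambda^{\all}=\sum_k\lambda^{\cls{k}}$. Independent Poisson sources correspond to $m=1$. Larger $m$ allows phase-type renewal sources, correlated sources and correlated lengths. The input is stationary on the whole time axis. Packets of all sources are numbered by $j\in\mathbb{Z}$ in order of generation, and packet $j$ has generation time $\alpha_j$ and length $H_j$.

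The path consists of $N\ge1$ nodes, each an FCFS single-server queue with an infinite buffer. Packet $j$ enters node $1$ at time $\alpha_j$, visits the nodes in order, and needs service time $c_nH_j$ at node $n$. Throughout the paper we assume
\begin{equation}
c_1=c_N=1,\qquad 0<c_n\le1\quad(1<n<N),
\label{eq:rates}
\end{equation}
and we set
\[
\nu=c_2+c_3+\cdots+c_N .
\]
Thus $\nu=0$ for one link and $\nu=N-1$ for identical links. Condition (\ref{eq:rates}) also covers two equal access links joined by faster links of arbitrary rates.

Let $\beta_j^{(n)}$ be the time at which packet $j$ leaves node $n$, with $\beta_j^{(0)}=\alpha_j$. The stationary system is the limit of systems started empty in the remote past \cite{BB03}, that is,
\begin{equation}
\beta_j^{(n)}=\sup_{i\le j}\bigl\{\beta_i^{(n-1)}+c_n(H_i+H_{i+1}+\cdots+H_j)\bigr\}.
\label{eq:lindley}
\end{equation}
The end-to-end delay is $D_j=\beta_j^{(N)}-\alpha_j$. It is finite by Lemma \ref{lem:path} below. The AoI of source $k$ is
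\[
A_t^{\cls{k}}=t-\max\{\alpha_j:\ \text{packet $j$ is from source $k$ and }\beta_j^{(N)}\le t\},
\]
and $A^{\cls{k}}:=A_0^{\cls{k}}$ denotes its stationary version.

We write $\E^{\circ}$ for the Palm expectation over packets, with the typical packet labelled $0$. Two standard facts from \cite{BB03} will be used. The first is Campbell's formula: if each packet contributes a non-negative function of time to a stationary sum, then the mean of the sum is the packet rate times the mean time integral of one contribution. The second is the stochastic intensity formula. Let $\mathcal{E}$ be a property of the past of the input. Then source-$k$ packets that find $\mathcal{E}$, have length in $\dd x$, and move the phase from $a$ to $b$ occur at rate $\Pr(\mathcal{E},J_0=a)[\bm{B}^{\cls{k}}(\dd x)]_{ab}$.

\section{Exact Analysis of the AoI Distribution}\label{sec:analysis}

Fix a non-empty set $\cK$ of sources and numbers $s_k>0$ ($k\in\cK$), and let $s=\sum_{k\in\cK}s_k$. Let $Y_t^{\cls{k}}$ be the time since source $k$ last generated a packet at or before $t$, and define
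\[
g_t=\exp\Bigl(-\sum_{k\in\cK}s_kY_t^{\cls{k}}\Bigr),
\qquad
\Delta_j=g_{\alpha_j}-g_{\alpha_j-}\ge0 .
\]
We begin with a version of the general AoI formulas of \cite{Inoue19,JM20} that is suited to in-order delivery.

\begin{lemma}\label{lem:general}
The joint LST of the AoIs satisfies
\[
\E\Bigl[\exp\Bigl(-\sum_{k\in\cK}s_kA^{\cls{k}}\Bigr)\Bigr]
=\frac{\lambda^{\all}}{s}\,\E^{\circ}\bigl[\Delta_0e^{-sD_0}\bigr].
\]
\end{lemma}

\begin{proof}
The function $g_te^{st}$ is constant between generation times and tends to $0$ as $t\to-\infty$. Hence $g_{\alpha_j}e^{s\alpha_j}=\sum_{i\le j}\Delta_ie^{s\alpha_i}$. Packets are delivered in order of generation. So if $j$ is the last packet delivered by time $t$, then $t-A_t^{\cls{k}}=\alpha_j-Y_{\alpha_j}^{\cls{k}}$ for every $k$, and
\[
\exp\Bigl(-\sum_{k\in\cK}s_kA_t^{\cls{k}}\Bigr)
=g_{\alpha_j}e^{-s(t-\alpha_j)}
=\sum_{i\in\mathbb{Z}}\Delta_ie^{-s(t-\alpha_i)}\one\{t-\alpha_i\ge D_i\}.
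\]
The $i$th term has time integral $\Delta_ie^{-sD_i}/s$, and Campbell's formula completes the proof.
\end{proof}

We next express $D_j$ through node $1$ alone. Let $V_t$ be the right-continuous workload of node $1$, and let $I(t',t)$ be its idle time in $(t',t]$. Define
\begin{equation}
U_t=\sup_{i:\,\alpha_i\le t}\max\{\nu H_i-I(\alpha_i,t),\,0\}.
\label{eq:U}
\end{equation}
Between generation times, $U_t$ changes only while node $1$ is idle. At a generation time,
\begin{equation}
V_{\alpha_j}=V_{\alpha_j-}+H_j,\qquad U_{\alpha_j}=\max\{U_{\alpha_j-},\,\nu H_j\}.
\label{eq:jump}
\end{equation}

\begin{lemma}\label{lem:path}
Under (\ref{eq:stable}) and (\ref{eq:rates}), we have $D_j=V_{\alpha_j}+U_{\alpha_j}<\infty$ almost surely.
\end{lemma}

\begin{remark}
For identical links, this reduction to the longest packet is the classical one behind \cite{Boxma79,Calo81,Vinogradov86}. The proof below shows that only the two end links need to be bottlenecks.
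\end{remark}

\begin{proof}
Node $1$ is stable, and $\beta_j^{(1)}=\alpha_j+V_{\alpha_j}$. If $N=1$, then $U_t\equiv0$ and we are done, so let $N\ge2$. Choose $\sigma_j$ with $\sigma_j-\sigma_{j-1}=H_j$, and put $d_j=\beta_j^{(1)}-\sigma_j$. For $i\le j$, node $1$ serves exactly the packets $i+1,\ldots,j$ between $\beta_i^{(1)}$ and $\beta_j^{(1)}$. It is never idle between the arrival and the departure of a packet. Therefore
\begin{equation}
d_j-d_i=I(\alpha_i,\alpha_j)\ge0 .
\label{eq:idle}
\end{equation}
Iterating (\ref{eq:lindley}) gives
\[
\beta_j^{(N)}=\sup_{i_1\le\cdots\le i_N=j}
\Bigl\{\beta_{i_1}^{(1)}+\sum_{n=2}^Nc_n\bigl(H_{i_{n-1}}+\sigma_{i_n}-\sigma_{i_{n-1}}\bigr)\Bigr\}.
\]
For a given sequence of indices, let $i$ be the index of a longest packet among $i_1,\ldots,i_{N-1}$. Since $c_n\le1$, the expression in braces is at most
\[
\sigma_j+d_{i_1}+\nu H_i\le\sigma_j+d_i+\nu H_i .
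\]
Since $c_N=1$, the choice $i_1=\cdots=i_{N-1}=i$ attains the right-hand side for any $i\le j$. With (\ref{eq:idle}), we conclude that
\[
\beta_j^{(N)}-\beta_j^{(1)}=\sup_{i\le j}\{\nu H_i-I(\alpha_i,\alpha_j)\}=U_{\alpha_j}.
\]
As $i\to-\infty$, the ergodic theorem gives $H_i/|i|\to0$ and $I(\alpha_i,\alpha_j)/|i|\to(1-\rho^{\all})/\lambda^{\all}>0$. The supremum is thus finite.
\end{proof}

Our next task is to find the stationary distribution of $(V_t,U_t,J_t)$. For $u\in[0,\infty]$, call a packet \emph{$u$-short} if its length $x$ satisfies $\nu x\le u$. For $z\ge0$, define
\[
\bm{B}_u(\dd x)=\one\{\nu x\le u\}\bm{B}(\dd x),
\qquad
\bm{B}^*(z,u)=\int e^{-zx}\bm{B}_u(\dd x),
\]
and define $\bm{B}^{\cls{k}*}(z,u)$ from $\bm{B}^{\cls{k}}$ in the same way. The following lemma is a truncated form of the first-passage result in \cite{Asmussen91,TH94}.

\begin{lemma}\label{lem:Q}
Let $\bm{Q}_0(u)=\bm{C}$ and $\bm{Q}_{l+1}(u)=\bm{C}+\int\bm{B}_u(\dd x)e^{\bm{Q}_l(u)x}$. These matrices increase to a limit $\bm{Q}(u)$, which satisfies
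\begin{equation}
\bm{Q}(u)=\bm{C}+\int\bm{B}_u(\dd x)e^{\bm{Q}(u)x}.
\label{eq:Q}
\end{equation}
If node $1$ starts with workload $x$ in phase $a$, then $[e^{\bm{Q}(u)x}]_{ab}$ is the probability that it first becomes empty in phase $b$ and that all packets generated until then are $u$-short. Moreover, $\bm{Q}(\infty)$ is an irreducible generator.
\end{lemma}

\begin{proof}
The workload does not depend on the order of service, so we may let node $1$ use preemptive-resume last-come first-served (LCFS) service. Give the initial work level $0$, and give a packet level $l+1$ if it interrupts work of level $l$. Let $\bm{P}_l(x)$ be the matrix of the probabilities in the statement, with the added requirement that no level above $l$ occurs. Then $\bm{P}_0(x)=e^{\bm{C}x}$.

To find $\bm{P}_{l+1}(x)$, observe the phase only while the initial work is being served, and kill it when a requirement is violated. By the strong Markov property this is a killed Markov chain, run for time $x$. Between interruptions it is governed by $\bm{C}$. An interrupting packet of length $y$ starts a copy of the same experiment with workload $y$ and one level fewer. Admissible interruptions therefore have rate matrix $\int\bm{B}_u(\dd y)\bm{P}_l(y)$, and induction gives $\bm{P}_l(x)=e^{\bm{Q}_l(u)x}$.

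A finite busy period contains finitely many packets, so $\bm{P}_l(x)$ increases to the required matrix of probabilities. Hence $\bm{Q}_l(u)$ also increases, and monotone convergence gives (\ref{eq:Q}).

Because $\rho^{\all}<1$, node $1$ empties almost surely, so $\bm{Q}(\infty)$ is a generator. For $a\ne b$,
\[
[\bm{Q}(\infty)]_{ab}\ge[\bm{C}]_{ab}+\int[\bm{B}(\dd x)]_{ab}\,e^{[\bm{C}]_{bb}x}.
\]
Thus $\bm{Q}(\infty)$ inherits irreducibility from the phase process.
\end{proof}

Let $\bm{\kappa}$ be the stationary probability vector of $\bm{Q}(\infty)$. All its entries are positive. The matrix $\bm{Q}(u)$ is bounded and non-decreasing in $u$, so the linear equation
\begin{equation}
\bm{M}(y,u)=\bm{I}+\int_u^y\bm{M}(y,x)\bm{Q}(x)\,\dd x,\qquad 0\le u\le y,
\label{eq:M}
\end{equation}
has a unique continuous solution for each $y$. We also define
\[
\bm{R}(z,u)=\int\bm{B}_u(\dd x)\int_0^xe^{\bm{Q}(u)y}e^{-z(x-y)}\,\dd y .
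\]
Finally, let $\bm{p}(u)$ and $\bm{v}(z,u)$ be the row vectors with entries
\begin{align*}
[\bm{p}(u)]_b&=\Pr(V_0=0,\,U_0\le u,\,J_0=b),\\
[\bm{v}(z,u)]_b&=\E[e^{-zV_0};\,U_0\le u,\,J_0=b].
\end{align*}

\begin{lemma}\label{lem:stationary}
For $z\ge0$ and $u\ge0$, the matrix $\bm{I}-\bm{R}(z,u)$ is invertible, and
\begin{align}
\bm{p}(u)&=(1-\rho^{\all})\lim_{y\to\infty}\bm{\kappa}\bm{M}(y,u),
\label{eq:p}\\
\bm{v}(z,u)&=\bm{p}(u)[\bm{I}-\bm{R}(z,u)]^{-1}.
\label{eq:v}
\end{align}
In addition, $\bm{p}(u)$ is absolutely continuous, and
\begin{gather}
\bm{p}'(u)=-\bm{p}(u)\bm{Q}(u)\quad\text{for almost every }u,
\label{eq:ode}\\
\bm{v}(z,u)[z\bm{I}+\bm{C}+\bm{B}^*(z,u)]=\bm{p}(u)[z\bm{I}+\bm{Q}(u)].
\label{eq:balance}
\end{gather}
\end{lemma}

\begin{remark}
Without the restriction $U_0\le u$, equation (\ref{eq:v}) follows from Takine's matrix product form for the preemptive-resume LCFS queue \cite{Takine02}, and we use the same discipline to prove it. For Poisson input, (\ref{eq:p}) is an exponential formula of the type found by Boxma \cite{Boxma79}.
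\end{remark}

\begin{proof}
Delete the busy periods of node $1$ from the time axis, and call what remains \emph{idle time}. A packet of length zero that finds the node empty counts as a busy period. By Lemma \ref{lem:Q} and the strong Markov property, the phase in idle time is a Markov chain with generator $\bm{Q}(\infty)$, in which each busy period is an instantaneous event. Busy periods consisting only of $y$-short packets occur with rate matrix $\bm{Q}(y)-\bm{C}$.

For $T>0$, let $\mathcal{E}_T(t)$ be the following event: $V_t=0$, and for each $\tau\le T$, any busy period lying $\tau$ units of idle time before $t$ consists of $(u+\tau)$-short packets. In idle time, this is the survival for $T$ units of a killed chain whose generator, $\tau$ units before the end, is $\bm{Q}(u+\tau)$. The forward equation of that chain is (\ref{eq:M}), so its transition matrix is $\bm{M}(u+T,u)$.

Since $\bm{Q}(\infty)$ is irreducible, the long-run fraction of idle time in which $\mathcal{E}_T$ holds and the phase is $b$ equals $[\bm{\kappa}\bm{M}(u+T,u)]_b$. Idle time makes up the fraction $1-\rho^{\all}$ of real time. By stationarity,
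\[
\Pr(\mathcal{E}_T(0),\,J_0=b)=(1-\rho^{\all})[\bm{\kappa}\bm{M}(u+T,u)]_b .
\]
By (\ref{eq:U}), the events $\mathcal{E}_T(0)$ decrease to $\{V_0=0,U_0\le u\}$ as $T\to\infty$. This proves (\ref{eq:p}). The same argument without killing gives $\bm{p}(\infty)=(1-\rho^{\all})\bm{\kappa}$. The Chapman-Kolmogorov equation yields $\bm{p}(u)=\bm{p}(y)\bm{M}(y,u)$ for $y\ge u$. With (\ref{eq:M}), this becomes $\bm{p}(u)=\bm{p}(y)+\int_u^y\bm{p}(x)\bm{Q}(x)\dd x$, which proves (\ref{eq:ode}).

Now let node $1$ use preemptive-resume LCFS service. This changes neither $V_t$ nor the process $U_t$ defined by (\ref{eq:U}). Let $\bm{v}_l(z,u)$ be the part of $\bm{v}(z,u)$ on which exactly $l$ packets are at node $1$, so that $\bm{v}_0(z,u)=\bm{p}(u)$. There are $l+1$ packets precisely when the packet in service found $l$ packets on arrival. Suppose that this packet has length $x$ and has received $y$ units of service. The workload is then $x-y$ plus the workload that it found.

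Node $1$ has been busy since that packet arrived. Hence $U_t\le u$ holds if and only if it held just before the arrival, the packet is $u$-short, and all later packets are $u$-short. By Lemma \ref{lem:Q} with initial workload $y$, the last condition and the current phase have joint probability matrix $e^{\bm{Q}(u)y}$. During the service of the packet, $y$ runs through $(0,x)$ at unit speed. Campbell's formula and the stochastic intensity formula therefore give
\[
\bm{v}_{l+1}(z,u)=\bm{v}_l(z,u)\bm{R}(z,u),
\qquad\text{so that}\qquad
\bm{v}(z,u)=\sum_{l=0}^{\infty}\bm{p}(u)\bm{R}(z,u)^l .
\]
For $z=0$ and $u=\infty$, this reads $\bm{\pi}=(1-\rho^{\all})\sum_l\bm{\kappa}\bm{R}(0,\infty)^l$. Since $\bm{\kappa}$ is positive, $\sum_l\bm{R}(0,\infty)^l$ converges. The bound $\bm{0}\le\bm{R}(z,u)\le\bm{R}(0,\infty)$ now proves the invertibility and (\ref{eq:v}).

Finally, integration over $y$ and (\ref{eq:Q}) give
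\[
\bm{R}(z,u)[z\bm{I}+\bm{Q}(u)]
=\int\bm{B}_u(\dd x)\bigl(e^{\bm{Q}(u)x}-e^{-zx}\bm{I}\bigr)
=\bm{Q}(u)-\bm{C}-\bm{B}^*(z,u).
\]
Thus $[\bm{I}-\bm{R}(z,u)][z\bm{I}+\bm{Q}(u)]=z\bm{I}+\bm{C}+\bm{B}^*(z,u)$, and (\ref{eq:balance}) follows from (\ref{eq:v}).
\end{proof}

It remains to handle the factor $\Delta_0$ in Lemma \ref{lem:general}, which is correlated with both parts of the delay. Following the method of collective marks \cite{Runnenburg65}, we interpret it as a probability. We then record the corresponding event in the phase.

Let $\bm{\Gamma}$ be the generator of the chain on subsets $S\subseteq\cK$ that removes each $k\in S$ at rate $s_k$. Let $\bm{T}_k$ be the zero-one transition matrix of the map $S\mapsto S\cup(\{k\}\cap\cK)$, and let $\bm{e}_S$ be the unit column vector of $S$. The \emph{extended MAP} has $m2^{|\cK|}$ phases and is defined by
\[
\hat{\bm{C}}=\bm{C}\otimes\bm{I}+\bm{I}\otimes\bm{\Gamma},
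\qquad
\hat{\bm{B}}^{\cls{k}}(\dd x)=\bm{B}^{\cls{k}}(\dd x)\otimes\bm{T}_k .
\]
It is irreducible. Indeed, a sequence of transitions that generates a packet from every source and ends in phase $b$ leads to $(b,\cK)$, and removals then lead to any $(b,S)$. Its load is still $\rho^{\all}$. Lemmas \ref{lem:Q} and \ref{lem:stationary} thus apply to it, and we mark the resulting quantities with a hat.

\begin{theorem}\label{thm:map}
Suppose that the sources form an irreducible finite-state marked MAP and that (\ref{eq:stable}) and (\ref{eq:rates}) hold. For every $N\ge1$, every non-empty set $\cK$ of sources, and $s_k>0$ with sum $s$,
\begin{equation}
\E\Bigl[\exp\Bigl(-\sum_{k\in\cK}s_kA^{\cls{k}}\Bigr)\Bigr]
=\int_0^{\infty}e^{-su}\,\hat{\bm{p}}(u)[\bm{I}-\hat{\bm{R}}(s,u)]^{-1}\bm{r}(s,u)\,\dd u ,
\label{eq:main}
\end{equation}
where $\hat{\bm{p}}(u)$ is given by (\ref{eq:p}) for the extended MAP and
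\[
\bm{r}(s,u)=\sum_{k\in\cK}\bigl(\bm{B}^{\cls{k}*}(s,u)\bm{1}\bigr)\otimes\bm{e}_{\cK\setminus\{k\}} .
\]
\end{theorem}

\begin{proof}
Attach to each $k\in\cK$ a Poisson clock of rate $s_k$, independent of the input and of the other clocks. Let $S_t$ be the set of $k\in\cK$ whose clock has not rung since source $k$ last generated a packet. Then $(J_t,S_t)$ is the phase of the stationary extended MAP, and this MAP generates the same packets as the original one.

Given the original input, the event $\{S_t=\cK\}$ has probability $g_t$. Since $S_{\alpha_j-}\subseteq S_{\alpha_j}$, the conditional probability of $\{S_{\alpha_j}=\cK,\,S_{\alpha_j-}\ne\cK\}$ is $\Delta_j$. This event occurs exactly when packet $j$ comes from some $k\in\cK$ and $S_{\alpha_j-}=\cK\setminus\{k\}$. By (\ref{eq:jump}) and the stochastic intensity formula for the extended MAP,
\begin{equation}
\lambda^{\all}\,\E^{\circ}\bigl[\Delta_0e^{-sV_{\alpha_0}};\,U_{\alpha_0}\le u\bigr]
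=\hat{\bm{v}}(s,u)\bm{r}(s,u).
\label{eq:key}
\end{equation}
By Lemma \ref{lem:path},
\[
e^{-sD_0}=e^{-sV_{\alpha_0}}\int_0^{\infty}se^{-su}\one\{U_{\alpha_0}\le u\}\,\dd u .
\]
Substituting this into Lemma \ref{lem:general} and using (\ref{eq:key}) and (\ref{eq:v}), we obtain (\ref{eq:main}).
\end{proof}

We now turn to independent Poisson sources, for which the matrices can be eliminated. It suffices to treat $A:=A^{\cls{0}}$. As in \cite{IT24}, let $\lambda$ and $H$ be the rate and generic packet length of source $0$. Let $\lambda^+$ and $H^+$ be those of the other sources merged together, and put $\rho^+=\lambda^+\E[H^+]$. If $K=1$, then $\lambda^+=0$. For $z,u\ge0$, define
\begin{align*}
h(z,u)&=\E[e^{-zH};\,\nu H\le u],\\
\phi(z,u)&=z-\lambda^++\lambda^+\E[e^{-zH^+};\,\nu H^+\le u],\\
\phi^{\all}(z,u)&=\phi(z,u)-\lambda+\lambda h(z,u).
\end{align*}
Both $\phi$ and $\phi^{\all}$ are non-positive at $z=0$, and their $z$-derivatives are at least $1-\rho^{\all}$. For $s\ge0$, the equations
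\begin{equation}
\phi^{\all}(\theta(u),u)=0,\qquad \phi(\gamma(s,u),u)=s+\lambda
\label{eq:roots}
\end{equation}
therefore have unique non-negative solutions $\theta(u)$ and $\gamma(s,u)$. In terms of these two roots, we set
\begin{align*}
p(u)&=(1-\rho^{\all})\exp\Bigl(-\int_u^{\infty}\theta(y)\,\dd y\Bigr),\\
w(z,u)&=p(u)\,\frac{z-\theta(u)}{\phi^{\all}(z,u)},\\
q(s,u)&=\int_u^{\infty}w(\gamma(s,y),y)\exp\Bigl(-\int_u^y\gamma(s,x)\,\dd x\Bigr)\dd y ,
\end{align*}
where $w(\theta(u),u)$ is defined by continuity in $z$.

\begin{theorem}\label{thm:poisson}
Suppose that the sources are independent Poisson processes with general i.i.d.\ lengths for each source, and that (\ref{eq:stable}) and (\ref{eq:rates}) hold. For every $N\ge1$ and $s>0$,
\begin{equation}
f_A^*(s)=\int_0^{\infty}se^{-su}\,\Phi(s,u)\,\dd u ,
\label{eq:fA}
\end{equation}
where, for $s\ge0$,
\begin{equation}
\Phi(s,u)=\frac{\lambda h(s,u)}{s+\lambda-\phi(s,u)}
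\Bigl\{w(s,u)-w(\gamma(s,u),u)+(\gamma(s,u)-s)\,q(s,u)\Bigr\}.
\label{eq:Phi}
\end{equation}
\end{theorem}

\begin{remark}
We have $s+\lambda\le\gamma(s,u)\le s+\lambda^{\all}$, and the denominator in (\ref{eq:Phi}) is at least $\lambda$. The lower bound on the derivative of $\phi^{\all}$ gives
\begin{equation}
\theta(u)\le\frac{\lambda\Pr(\nu H>u)+\lambda^+\Pr(\nu H^+>u)}{1-\rho^{\all}},
\label{eq:theta-bound}
\end{equation}
so $\theta$ is integrable. For $\nu>0$, the roots $\theta(\nu y)$ and $\gamma(s,\nu y)$ do not depend on $\nu$. The same two root functions thus serve for paths of every length.
\end{remark}

\begin{proof}
We apply Theorem \ref{thm:map} with $m=1$ and $\cK=\{0\}$. The extended MAP has the two phases $\{0\}$ and $\emptyset$. With $\bm{e}=\bm{e}_{\emptyset}$,
\begin{gather*}
\hat{\bm{C}}\bm{1}=-\lambda^{\all}\bm{1},\qquad
\hat{\bm{C}}\bm{e}=s\bm{1}-(s+\lambda^{\all})\bm{e},\\
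\bm{T}_0\bm{1}=\bm{1},\qquad \bm{T}_0\bm{e}=\bm{0},\qquad \bm{T}_k=\bm{I}\quad(k\ge1).
\end{gather*}
It follows that
\begin{align}
[z\bm{I}+\hat{\bm{C}}+\hat{\bm{B}}^*(z,u)]\bm{1}&=\phi^{\all}(z,u)\bm{1},
\label{eq:act1}\\
[z\bm{I}+\hat{\bm{C}}+\hat{\bm{B}}^*(z,u)]\bm{e}&=s\bm{1}-(s+\lambda-\phi(z,u))\bm{e}.
\label{eq:act2}
\end{align}
In the basis $(\bm{1},\bm{e})$, the matrices $\hat{\bm{C}}$ and $\hat{\bm{B}}_u(\dd x)$ are upper triangular. So are the iterates in Lemma \ref{lem:Q} and their limit $\hat{\bm{Q}}(u)$. The diagonal entries of $\hat{\bm{Q}}(u)$ in this basis are non-positive, because $e^{\hat{\bm{Q}}(u)x}$ is substochastic. Comparing diagonal entries in (\ref{eq:Q}) shows that their negatives solve the two equations (\ref{eq:roots}). Writing $\gamma=\gamma(s,u)$, we thus have, for some scalar $\xi(u)$,
\begin{equation}
\hat{\bm{Q}}(u)\bm{1}=-\theta(u)\bm{1},\qquad
\hat{\bm{Q}}(u)\bm{e}=\xi(u)\bm{1}-\gamma\bm{e}.
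\label{eq:Qhat}
\end{equation}

By (\ref{eq:M}) and (\ref{eq:Qhat}), $\hat{\bm{M}}(y,u)\bm{1}=\exp(-\int_u^y\theta(x)\dd x)\bm{1}$. Hence (\ref{eq:p}) gives $\hat{\bm{p}}(u)\bm{1}=p(u)$. Multiplying (\ref{eq:balance}) by $\bm{1}$ and using (\ref{eq:act1}) and continuity in $z$, we find
\begin{equation}
w(z,u)=\hat{\bm{v}}(z,u)\bm{1}=\E[e^{-zV_0};\,U_0\le u]\in[0,1].
\label{eq:w}
\end{equation}
Multiplying (\ref{eq:balance}) by $\bm{e}$ and using (\ref{eq:act2}), we find, for all $z\ge0$,
\begin{equation}
s\,w(z,u)-(s+\lambda-\phi(z,u))\,\hat{\bm{v}}(z,u)\bm{e}
=\xi(u)p(u)+(z-\gamma)\,\hat{\bm{p}}(u)\bm{e}.
\label{eq:scalar}
\end{equation}
The choice $z=\gamma$ gives $\xi(u)p(u)=s\,w(\gamma,u)$. Equations (\ref{eq:ode}) and (\ref{eq:Qhat}) then yield
\[
\frac{\dd}{\dd u}\,\hat{\bm{p}}(u)\bm{e}
=\gamma(s,u)\,\hat{\bm{p}}(u)\bm{e}-s\,w(\gamma(s,u),u)
\]
for almost every $u$. Since $\gamma(s,u)\ge\lambda$, this linear equation has exactly one bounded solution, namely $s\,q(s,u)$. As $\hat{\bm{p}}(u)\bm{e}$ is a probability, it equals that solution. Setting $z=s$ in (\ref{eq:scalar}) and noting that $\bm{r}(s,u)=\lambda h(s,u)\bm{e}$, we arrive at
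\begin{equation}
\hat{\bm{v}}(s,u)\bm{r}(s,u)=s\,\Phi(s,u).
\label{eq:vr}
\end{equation}
Equation (\ref{eq:fA}) now follows from (\ref{eq:v}) and (\ref{eq:main}).
\end{proof}

To state the mean AoI, we recall its value for one link. Let $\gamma_0$ be the positive solution of $\gamma_0=\lambda^{\all}-\lambda^+f_{H^+}^*(\gamma_0)$. By \cite[Corollary 1]{IT24}, the mean AoI for $N=1$, Poisson sources and finite second moments is
\begin{equation}
\bar{A}_1=\frac{\lambda\E[H^2]+\lambda^+\E[(H^+)^2]}{2(1-\rho^{\all})}+\E[H]+\frac{\rho^+}{\lambda}
+\frac{1-\rho^{\all}}{\lambda f_H^*(\gamma_0)} .
\label{eq:A1}
\end{equation}
Let $H^{\all}$ be the generic packet length of all sources together, and let $h_{\max}\le\infty$ be its essential supremum.

\begin{corollary}\label{cor:mean}
Under the assumptions of Theorem \ref{thm:poisson}, suppose that $\E[(H^{\all})^2]<\infty$. Then
\begin{equation}
\E[A]=\bar{A}_1+\int_0^{\infty}\{1-\Phi(0,u)\}\,\dd u<\infty .
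\label{eq:EA}
\end{equation}
Moreover, for a fixed input, $\E[A]/\nu\to h_{\max}$ as $\nu\to\infty$.
\end{corollary}

The proof is given in the appendix. The limit says that, on a long path of identical links, the mean AoI per link is set by the longest packets of any source. For unbounded lengths, such as exponential ones, the mean AoI grows faster than linearly in $N$.

As an example, let source $0$ send packets of constant length $\ell$, and let the other sources send packets of constant length $\ell^+>\ell$ at total rate $\lambda^+>0$. Put $\delta=\nu(\ell^+-\ell)$, and let $\theta_0>0$ solve $\theta_0=\lambda^{\all}-\lambda e^{-\theta_0\ell}$. The appendix shows that (\ref{eq:EA}) becomes
\begin{align}
\E[A]=\bar{A}_1+\nu\ell^+-\frac{1-\rho^{\all}}{\lambda^{\all}}
\Bigl\{&\Bigl(\frac{\lambda}{\lambda^+}+e^{\lambda^{\all}\ell}\Bigr)\bigl(1-e^{-\theta_0\delta}\bigr)
\nonumber\\
&-\bigl(e^{\lambda^{\all}\ell}-e^{\gamma_0\ell}\bigr)\bigl(1-e^{-\lambda^{\all}\delta}\bigr)\Bigr\}.
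\label{eq:example}
\end{align}

We close this section by recovering the single-link theorem. If $N=1$, then $\nu=0$ and none of the functions above depends on $u$. We have $\theta=0$, $w(z,u)=f_W^*(z)$ for the M/GI/1 waiting time $W$, and $q=f_W^*(\gamma)/\gamma$ with $\gamma=\gamma(s,0)$. Also, (\ref{eq:roots}) gives $\phi^{\all}(\gamma,0)=s+\lambda f_H^*(\gamma)$, so that $(s+\lambda f_H^*(\gamma))\,q=1-\rho^{\all}$. Thus (\ref{eq:fA}) reduces to
\[
f_A^*(s)=\frac{\lambda f_H^*(s)}{s+\lambda-\phi(s,0)}
\Bigl\{f_W^*(s)-(1-\rho^{\all})+\frac{\lambda f_H^*(\gamma)f_W^*(\gamma)}{\gamma}\Bigr\},
\]
which is \cite[Theorem 1]{IT24}.

\section{Conclusion}\label{sec:conclusion}

We have determined the stationary AoI distribution for sources that share a stable FCFS path of any length, when packets keep their lengths and the two end links are equal bottlenecks. Theorem \ref{thm:map} gives the joint LST for finite-state Markovian input. For Poisson sources, Theorem \ref{thm:poisson} reduces the LST of each AoI to integrals built from two scalar roots. With finite second moments, Corollary \ref{cor:mean} writes the mean as the single-link mean plus an explicit contribution from the rest of the path.

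The assumptions on the path are what make Lemma \ref{lem:path} hold. Unequal end links, a slower interior link, and traffic that joins or leaves in the middle of the path all fall outside that lemma, and we leave these cases open.

\appendix

We first prove (\ref{eq:EA}). For a typical packet of source $0$, let $G$ be the time since the previous packet of that source, and let $V$ and $U$ be the values of $V_t$ and $U_t$ just after its generation. When $\cK=\{0\}$, the factor $\Delta_j$ equals $1-e^{-sG}$ for such a packet and vanishes for the other sources. Lemmas \ref{lem:general} and \ref{lem:path} give
\[
f_A^*(s)=\lambda\,\E\Bigl[\int_0^Ge^{-s(x+V+U)}\dd x\Bigr].
\]
By uniqueness of LSTs, the same identity holds with the exponential replaced by any non-negative measurable function. In particular,
\[
\E[A]=\lambda\E[G^2/2+GV]+\lambda\E[GU].
\]
The first term does not depend on $\nu$. It is therefore the mean AoI for $N=1$, which is (\ref{eq:A1}).

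For the second term, (\ref{eq:key}) and (\ref{eq:vr}) show that
\[
\Phi(s,u)=\lambda\,\E\Bigl[\frac{1-e^{-sG}}{s}\,e^{-sV};\,U\le u\Bigr],\qquad s>0 .
\]
Let $s\downarrow0$. Monotone convergence applies on the right. On the left, $\gamma(s,y)$ is continuous in $s$, $w(z,y)$ is continuous in $z$, $0\le w\le1$, and $\lambda\le\gamma(s,y)\le s+\lambda^{\all}$. Dominated convergence then gives $q(s,u)\to q(0,u)$, and hence $\Phi(s,u)\to\Phi(0,u)$. We obtain
\begin{equation}
\Phi(0,u)=\lambda\E[G;\,U\le u].
\label{eq:Phi0}
\end{equation}
Since $\lambda\E[G]=1$, it follows that $\lambda\E[GU]=\int_0^{\infty}\{1-\Phi(0,u)\}\dd u$. This is the equality in (\ref{eq:EA}).

We next show that the mean is finite. By (\ref{eq:w}) and the mean value theorem,
\begin{equation}
\Pr(U_0\le u)=w(0,u)=\frac{p(u)}{\partial_z\phi^{\all}(z,u)}
\quad\text{for some }z\in[0,\theta(u)].
\label{eq:mvt}
\end{equation}
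The denominator equals $1-\lambda^{\all}\E[H^{\all}e^{-zH^{\all}};\,\nu H^{\all}\le u]$. It lies between $1-\rho^{\all}$ and $1-\rho^{\all}+\varepsilon(u)$, where
\[
\varepsilon(u)=\lambda^{\all}\E[H^{\all};\,\nu H^{\all}>u]+\lambda^{\all}\theta(u)\E[(H^{\all})^2].
\]
Therefore
\[
\Pr(U_0>u)\le\int_u^{\infty}\theta(y)\,\dd y+\frac{\varepsilon(u)}{1-\rho^{\all}} .
\]
By (\ref{eq:theta-bound}) and the second-moment assumption, the right-hand side is integrable, so $\E[U_0]<\infty$.

Let $U'$ be the value of $U_t$ just after the previous packet of source $0$. Let $X$ be the total length generated since then, including the typical packet. Then $U\le U'+\nu X$. The variable $U'$ is independent of $G$, and $\E[U']\le\E[U_0]+\nu\E[H]$ because Poisson arrivals see time averages. Also, $\E[GX]=\rho^+\E[G^2]+\E[G]\E[H]<\infty$. Hence $\E[GU]<\infty$.

To prove the limit, put $\tilde{\theta}(y)=\theta(\nu y)$. This function does not depend on $\nu>0$, and it is positive for $y<h_{\max}$. For such $y$, we have $\Pr(U\le\nu y)\le\Pr(U_0\le\nu y)$ by (\ref{eq:jump}). Equations (\ref{eq:Phi0}) and (\ref{eq:mvt}) and the Cauchy-Schwarz inequality then give
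\[
\Phi(0,\nu y)^2\le2\Pr(U_0\le\nu y)\le2\exp\Bigl(-\nu\int_y^{\infty}\tilde{\theta}(x)\,\dd x\Bigr)\to0
\qquad(\nu\to\infty).
\]
For $y\ge h_{\max}$, we have $\Phi(0,\nu y)=1$ because $U\le\nu h_{\max}$. Thus
\[
\frac{\E[A]-\bar{A}_1}{\nu}=\int_0^{h_{\max}}\{1-\Phi(0,\nu y)\}\,\dd y .
\]
This integral is at most $h_{\max}$, and by Fatou's lemma it tends to $h_{\max}$. The proof of Corollary \ref{cor:mean} is complete.

Finally, we derive (\ref{eq:example}). By (\ref{eq:Phi0}), $\Phi(0,u)=0$ for $u<\nu\ell$ and $\Phi(0,u)=1$ for $u\ge\nu\ell^+$. In the latter range, $\theta(u)=0$, $\gamma(0,u)=\gamma_0$ and $q(0,u)=(1-\rho^{\all})e^{\gamma_0\ell}/\lambda$. For $u=\nu\ell^+-x$ with $0<x\le\delta$, we have $\theta(u)=\theta_0$, $\gamma(0,u)=\lambda^{\all}$ and $p(u)=(1-\rho^{\all})e^{-\theta_0x}$. Consequently,
\begin{gather*}
w(0,u)=\frac{\theta_0}{\lambda^+}\,p(u),\qquad
w(\lambda^{\all},u)=\frac{\lambda^{\all}-\theta_0}{\lambda}\,e^{\lambda^{\all}\ell}\,p(u),\\
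q(0,u)=\frac{1-\rho^{\all}}{\lambda}
\Bigl\{e^{\lambda^{\all}\ell}e^{-\theta_0x}-\bigl(e^{\lambda^{\all}\ell}-e^{\gamma_0\ell}\bigr)e^{-\lambda^{\all}x}\Bigr\}.
\end{gather*}
Substitution into (\ref{eq:Phi}) gives
\[
\Phi(0,u)=(1-\rho^{\all})\Bigl\{\frac{\theta_0}{\lambda^{\all}}\Bigl(\frac{\lambda}{\lambda^+}+e^{\lambda^{\all}\ell}\Bigr)e^{-\theta_0x}
-\bigl(e^{\lambda^{\all}\ell}-e^{\gamma_0\ell}\bigr)e^{-\lambda^{\all}x}\Bigr\}.
\]
Integrating over $0<x\le\delta$ and using (\ref{eq:EA}), we obtain (\ref{eq:example}). \qed

\end{document}
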